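\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ID}{\mathbb{I}(\R^d)}
\newcommand{\Mp}{\mathcal{M}_+(\R^d)}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Characteristic Kernels and Infinite Measures:\\ Sharp Thresholds for Infinitely Divisible Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the characteristic property of infinitely divisible kernels extends beyond probability measures. Nishiyama and Fukumizu proved that a bounded, continuous, and symmetric infinitely divisible density $\kappa$ on $\R^d$ distinguishes probability measures by their kernel means $m_P=\kappa*P$. We strengthen this theorem in two ways. First, $m_P$ determines $P$ among all nonnegative measures, finite or not, as soon as the convolution of $P$ with $\kappa\exp\sqrt{\log^+(1/\kappa)}$ is finite almost everywhere. The square root can be replaced by a regular increasing function $\omega$, for all such kernels, if and only if $\int_1^\infty\omega(s)\sqrt{\log s}\,s^{-3/2}ds=\infty$. Second, $P$ is determined whenever $m_P$ grows like $\exp(o(|x|\log|x|))$. If the jumps have length at most $R$, growth $\exp(\tau|x|\log|x|)$ is allowed for $\tau<2/R$, and in general not for $\tau=2/R$. For stable, tempered stable, and generalized hyperbolic kernels, we deduce that finiteness of $m_P$ alone suffices. We also show that every infinitely divisible location family of densities is $L^p$-complete for all $p>1$, and that this fails for $p=1$. The proofs rest on a Stieltjes moment problem for the number of jumps.
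\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\kappa$ be a probability density function (pdf) on $\R^d$ such that $k(x,y)=\kappa(x-y)$ is a bounded and continuous positive-definite (p.d.) kernel. The kernel mean of a nonnegative measure $P$ is the function
\begin{equation}\label{eq:mean}
m_P(x)=\int\kappa(x-y)\,P(dy),\qquad x\in\R^d .
\end{equation}
For a probability measure $P$, it lies in the reproducing kernel Hilbert space (RKHS) of $k$ and stands in for $P$ in estimation and testing \citep{Smola2007,Gretton2012}. The kernel is called \emph{characteristic} when distinct probability measures have distinct kernel means \citep{Fukumizu2004,Sriperumbudur2010}.

\citet{NF2016} proved that $k$ is characteristic if $\kappa$ is a bounded, continuous, and symmetric pdf of an infinitely divisible distribution. They named these kernels \emph{convolutionally infinitely divisible} (CID). Their proof uses one consequence of infinite divisibility, that the Fourier transform of $\kappa$ is positive, together with the spectral criterion of \citet{Sriperumbudur2010}. That criterion also gives injectivity on finite signed measures \citep{Sriperumbudur2011} and, for smooth kernels, on their derivatives \citep{SimonGabriel2018}. Later work treats unbounded kernels \citep{Cribeiro2026} and quantitative inverse bounds for finite measures \citep{Vayer2023,Pegoraro2026}.

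The integral (\ref{eq:mean}) also converges for many measures of infinite mass, although $m_P$ may then leave the RKHS. Examples are intensities of point processes, improper priors, and the positive and negative parts of unbounded regression functions. Injectivity on such measures has been studied as the problem of \emph{completeness} of location families. By the Tauberian theorem of \citet{Wiener1932}, a zero-free Fourier transform gives injectivity on bounded densities, and \citet{Beurling1938} extended this to densities bounded by suitable subexponential weights. Gaussian families are complete because they are exponential families. Further criteria for completeness are due to \citet{Isenbeck1992} and \citet{Mattner1992}; the latter assumes regularity of the pdf and applies to symmetric stable laws. On the other hand, positivity of the Fourier transform does not imply completeness \citep{Mattner1993}. To our knowledge, the extent of injectivity that follows from infinite divisibility itself has not been identified.

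Our first contribution identifies it in terms of integrability. For a regular increasing function $\omega$ (Definition \ref{def:gauge}), consider the condition
\begin{equation}\label{eq:bump}
\int\kappa(x-y)\exp\Big\{\omega\Big(\log^+\frac1{\kappa(x-y)}\Big)\Big\}P(dy)<\infty\quad\text{for almost every }x .
\end{equation}
Every finite measure satisfies it, and for $\omega=0$ it only says that $m_P$ exists. Theorems \ref{thm:main} and \ref{thm:sharp} show that, in every dimension, the following are equivalent:
\begin{itemize}
\item[(i)] for every CID kernel, each $P$ satisfying (\ref{eq:bump}) is the only nonnegative measure with kernel mean $m_P$;
\item[(ii)] $\displaystyle\int_1^\infty\omega(s)\sqrt{\log s}\;s^{-3/2}\,ds=\infty$.
\end{itemize}
For instance, $\omega(s)=\sqrt s/(\log s)^\beta$ is admissible exactly when $\beta\le3/2$. Thus existence and uniqueness are separated only by a factor $\kappa^{-o(1)}$ in the integrand, and this factor cannot be removed.

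Our second contribution is a criterion that can be read off from the kernel mean. If $\int_{|x|\le r}m_P=\exp(o(r\log r))$, even along one sequence $r\to\infty$, then $m_P$ determines $P$. If the L\'evy measure is supported in a ball of radius $R$, the bound $\exp(\tau r\log r)$ suffices for $\tau<2/R$, and the constant $2$ is optimal (Theorems \ref{thm:growth} and \ref{thm:sharp}). It follows that stable kernels with arbitrary spectral measure, tempered stable kernels, and generalized hyperbolic (GH) kernels distinguish \emph{all} measures whose kernel means exist. Neither criterion needs symmetry or continuity of $\kappa$, and both fail for general characteristic kernels (Example \ref{ex:mixture}).

The idea is easiest to see with jumps of a single size. Let $d=1$, let $\phi$ be a Gaussian pdf, and let $\kappa=\sum_{l\ge0}e^{-\lambda}\frac{\lambda^l}{l!}\phi(\cdot-l)$. Fix $x$ and put $a_l=e^{-\lambda}\frac{\lambda^l}{l!}(\phi*P)(x-l)$, the contribution to $m_P(x)$ of exactly $l$ jumps. Then
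\[
\lambda^n\,m_P(x-n)=\sum_{l\ge0}l(l-1)\cdots(l-n+1)\,a_l,\qquad n\ge0 .
\]
So $m_P$ gives all moments of the nonnegative sequence $(a_l)$. If this Stieltjes moment problem is determinate, we recover $a_0$, hence $\phi*P$, hence $P$. The square root in (ii) is the classical threshold of the Stieltjes problem, and the logarithm comes from the factorial in the Poisson weights. The displayed identity is a case of the Mecke formula, which also underlies the chaos expansion of square-integrable Poisson functionals \citep{LastPenrose2011}. Here, positivity and moment theory take the place of square integrability.

Section \ref{sec:prelim} fixes notation and states the classical results that we use. Section \ref{sec:determinate} proves the two criteria, and Section \ref{sec:sharp} proves their optimality. Section \ref{sec:complete} treats stable and GH kernels, and Section \ref{sec:stat} gives the consequence for statistical completeness.

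\section{Preliminaries: Kernel Means of Infinite Measures and Moment Problems}\label{sec:prelim}

In this section, we formulate the characteristic property for infinite measures and recall two classical tools.

Let $\Mp$ be the set of $\sigma$-finite nonnegative Borel measures on $\R^d$, and let $B_r=\{x:|x|\le r\}$. We write $\log^+u=\max(\log u,0)$, $0^0=1$, and $(l)_n=l(l-1)\cdots(l-n+1)$. The positive constants $C,c$ may change from line to line. Unless another measure is named, ``a.e.'' refers to Lebesgue measure.

The convolution $\mu*P$ of a finite measure $\mu$ with $P\in\Mp$ need not be $\sigma$-finite. It is, however, a countable sum of finite measures, so Tonelli's theorem allows us to regroup all the convolutions below. If $\mu$ has a pdf $\kappa$, then $\mu*P$ has the density $m_P:\R^d\to[0,\infty]$, and it is $\sigma$-finite exactly when $P$ belongs to\footnote{For a continuous pdf $\kappa$, a Borel measure with $m_P<\infty$ a.e.\ is automatically locally finite. Assuming $\sigma$-finiteness therefore loses nothing for CID kernels.}
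\[
\D(\kappa):=\{P\in\Mp:\ m_P<\infty\text{ a.e.}\}.
\]

\begin{Definition}
A measure $P\in\Mp$ is \emph{$\mu$-determinate} if $\mu*P$ is $\sigma$-finite and $P$ is the only $Q\in\Mp$ with $\mu*Q=\mu*P$. If $\mu$ has a pdf $\kappa$, we also say \emph{$\kappa$-determinate}. We call $\kappa$ \emph{completely characteristic} if every $P\in\D(\kappa)$ is $\kappa$-determinate.
\end{Definition}

No growth condition is placed on the competitor $Q$. The definition also covers a signed measure $\sigma$: if $\mu*\sigma_+=\mu*\sigma_-$ and one of the two parts $\sigma_\pm$ is determinate, then $\sigma=0$.

Let $\ID$ be the set of infinitely divisible distributions on $\R^d$. Each $\mu\in\ID$ has a generating triplet $(A,\nu,\gamma)$, consisting of a Gaussian covariance matrix, a L\'evy measure, and a shift \citep[Theorem 8.1]{Sato1999}. For an integer $j\ge2$, let $\nu_j$ be the restriction of $\nu$ to the annulus $T_j=\{1/j<|y|\le j\}$, and let $\lambda_j=\nu(T_j)<\infty$. We use the L\'evy--It\^o decomposition in the following form.

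\begin{Theorem}[{\citealp[Theorem 19.2]{Sato1999}}]\label{thm:LI}
A random vector with law $\mu\in\ID$ can be realized as $X=G+Z$, where $G\sim N_d(0,A)$ is independent of a Poisson point process $\Pi$ with intensity $\nu$, and $Z$ is a measurable function of $\Pi$. If $J_j$ is the sum of the points of $\Pi$ in $T_j$, then $X-J_j$ is independent of the restriction of $\Pi$ to $T_j$.
\end{Theorem}

The second tool is Carleman's criterion for the Stieltjes moment problem.

\begin{Theorem}[{\citealp[Theorem 4.3]{Schmudgen2017}}]\label{thm:carleman}
Suppose that a nonnegative measure on $[0,\infty)$ has finite moments $s_n$, $n\ge0$, and that $\sum_{n\ge1}s_n^{-1/(2n)}=\infty$, where $1/0=\infty$. Then no other nonnegative measure on $[0,\infty)$ has the same moments.
\end{Theorem}

We call a nonnegative sequence $(a_l)_{l\ge0}$ a \emph{Carleman sequence} if $\sum_la_l\delta_l$ satisfies these hypotheses. A nonnegative sequence bounded termwise by a Carleman sequence is again one.

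\section{Determinate Measures and Infinitely Divisible Distributions}\label{sec:determinate}

In this section, we reduce determinacy to a moment problem (Section \ref{sec:count}). We then derive the integrability criterion (Section \ref{sec:integr}) and the growth criterion (Section \ref{sec:growth}).

\subsection{Counting Jumps}\label{sec:count}

Let $\mu\in\ID$, and let $\beta_j$ be the law of $X-J_j$ in Theorem \ref{thm:LI}. The part of $\mu$ with exactly $l$ jumps in $T_j$ is
\[
\mu_{j,l}:=\frac{e^{-\lambda_j}}{l!}\,\beta_j*\nu_j^{*l},\qquad l\ge0 .
\]
Since $J_j$ is compound Poisson, $\mu=\sum_l\mu_{j,l}$. Moreover, $(l)_n\,\mu_{j,l}=\nu_j^{*n}*\mu_{j,l-n}$ for $l\ge n$, and so
\begin{equation}\label{eq:mecke}
\sum_{l\ge0}(l)_n\,\mu_{j,l}*P=\nu_j^{*n}*(\mu*P),\qquad n\ge0,\quad P\in\Mp .
\end{equation}

The case without jumps is classical. We include the proof because we need it for singular covariance matrices.

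\begin{Lemma}\label{lem:gauss}
Let $\mu=N_d(0,A)$, where $A$ may be singular. If $P\in\Mp$ and $\mu*P$ is $\sigma$-finite, then $P$ is $\mu$-determinate.
\end{Lemma}

\begin{proof}
Suppose that $\mu*P=\mu*Q$. The case $A=0$ is trivial. Otherwise, choose linear coordinates $(u,v)\in\R^p\times\R^{d-p}$ in which $\mu=N_p(0,I_p)\otimes\delta_0$. The measures $P,Q$ have densities with respect to a common probability measure. Disintegrating the latter, we can write $P=P^v(du)\rho(dv)$ and $Q=Q^v(du)\rho(dv)$ with one probability measure $\rho$. The density of $\mu*P$ with respect to $du\,\rho(dv)$ is
\[
(2\pi)^{-p/2}e^{-|u|^2/2}\int e^{u^\top y}\,e^{-|y|^2/2}P^v(dy),
\]
and similarly for $Q$. Hence, for $\rho$-almost every $v$, the Laplace transforms of $e^{-|y|^2/2}P^v(dy)$ and $e^{-|y|^2/2}Q^v(dy)$ are finite and equal for a.e.\ $u$. The set where a Laplace transform is finite is convex. Both transforms are therefore finite and continuous on $\R^p$, and they agree everywhere. This gives $P^v=Q^v$.
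\end{proof}

\begin{Proposition}\label{prop:reduction}
Let $\mu\in\ID$ and $P\in\Mp$. Suppose that, for each $j\ge2$, the space $\R^d$ is covered by countably many Borel sets $E$ for which $\big((\mu_{j,l}*P)(E)\big)_{l\ge0}$ is a Carleman sequence. Then $P$ is $\mu$-determinate.
\end{Proposition}

\begin{proof}
A Carleman sequence is summable, so $\mu*P$ is $\sigma$-finite. Let $Q\in\Mp$ satisfy $\mu*Q=\mu*P$.

1. We remove the jumps in $T_j$. Let $E'$ be a Borel subset of one of the covering sets, and put $a_l=(\mu_{j,l}*P)(E')$ and $b_l=(\mu_{j,l}*Q)(E')$. Then $(a_l)$ is a Carleman sequence, and (\ref{eq:mecke}) gives
\[
\sum_l(l)_n\,b_l=\sum_l(l)_n\,a_l<\infty,\qquad n\ge0 .
\]
Each power $l^n$ is a linear combination of $(l)_0,\dots,(l)_n$, so the two sequences have the same moments. By Theorem \ref{thm:carleman}, $a_0=b_0$. Every Borel set is a countable disjoint union of such sets $E'$. Therefore,
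\begin{equation}\label{eq:removed}
\beta_j*P=\beta_j*Q,\qquad j\ge2 .
\end{equation}

2. We let $j\to\infty$. Choose a Borel function $g:\R^d\to(0,\infty)$ that is integrable with respect to $\mu*P$. For a Borel set $E$, put $h=g1_E$ and
\[
H_P=\int h(X+y)\,P(dy),\qquad H_Q=\int h(X+y)\,Q(dy).
\]
Both random variables have the finite mean $\int h\,d(\mu*P)$. Let $\mathcal F_j$ be the $\sigma$-field generated by the restriction of $\Pi$ to $T_j$. By Theorem \ref{thm:LI} and (\ref{eq:removed}),
\[
\E[H_P\mid\mathcal F_j]=\int h(J_j+x)\,(\beta_j*P)(dx)=\E[H_Q\mid\mathcal F_j].
\]
The $\mathcal F_j$ increase and generate $\sigma(\Pi)$. Martingale convergence gives $\E[H_P\mid\Pi]=\E[H_Q\mid\Pi]$. With $\mu_G=N_d(0,A)$, this says that, almost surely,
\[
\int(g1_E)(Z+x)\,(\mu_G*P)(dx)=\int(g1_E)(Z+x)\,(\mu_G*Q)(dx)<\infty .
\]
Let $E$ run through a countable algebra generating the Borel sets, and fix a value $z$ of $Z$ for which all these identities hold. The finite measures $g(z+x)(\mu_G*P)(dx)$ and $g(z+x)(\mu_G*Q)(dx)$ then coincide. Since $g>0$, the measures $\mu_G*P$ and $\mu_G*Q$ are equal and $\sigma$-finite. Lemma \ref{lem:gauss} gives $P=Q$.
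\end{proof}

\subsection{Integrability Criterion}\label{sec:integr}

\begin{Definition}\label{def:gauge}
A \emph{gauge} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that, for some $s_*\ge1$, we have $\omega(s)\le s$ for $s\ge s_*$, and $t\mapsto\omega(e^t)$ is convex for $t\ge\log s_*$. We put
\[
I(\omega):=\int_1^\infty\frac{\omega(s)\sqrt{\log s}}{s^{3/2}}\,ds,\qquad
\Phi_\omega(u):=u\,e^{\omega(\log^+(1/u))}\quad(u>0),\qquad\Phi_\omega(0):=0 .
\]
For a bounded pdf $\kappa$, we define
\[
\D_\omega(\kappa):=\Big\{P\in\Mp:\ \int\Phi_\omega(\kappa(x-y))\,P(dy)<\infty\text{ for a.e. }x\Big\}.
\]
\end{Definition}

Since $u\le\Phi_\omega(u)\le C\max(u,1)$, the class $\D_\omega(\kappa)$ contains all finite measures and is contained in $\D(\kappa)$. For any $c>0$, the substitution $s=cu\log u$ makes $\sqrt{\log s}\,s^{-3/2}ds$ comparable to $u^{-3/2}du$ at infinity. Thus,
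\begin{equation}\label{eq:subst}
I(\omega)=\infty\iff\int_1^\infty\omega(cu\log u)\,u^{-3/2}\,du=\infty .
\end{equation}
We weight the number of jumps by
\begin{equation}\label{eq:W}
W(u):=\exp\omega\big(\tfrac14u\log^+u\big),\quad u\ge0;\qquad\text{then}\quad1\le W(l)\le C\,l^{l/4},\quad l=0,1,\dots
\end{equation}
The next lemma adapts the standard passage from a logarithmic integral to Carleman's series.

\begin{Lemma}\label{lem:weight}
Let $\omega$ be a gauge with $I(\omega)=\infty$. Every nonnegative sequence with $\sum_lW(l)a_l<\infty$ is a Carleman sequence.
\end{Lemma}

\begin{proof}
Put $\ell(u)=\frac14u\log u$, and fix $u_0\ge e$ with $\ell(u_0)>s_*$. For $u\ge u_0$, let $v(u)=\log W(u)$ and $q(u)=\ell(u)\,\omega'(\ell(u))$, where $\omega'$ is the right derivative. By the convexity assumption, $q$ is nondecreasing and $v$ is locally Lipschitz. We have $uv'(u)=q(u)(1+1/\log u)$ a.e., so $q\le uv'\le2q$. By (\ref{eq:subst}) and Tonelli's theorem,
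\[
\infty=\int_{u_0}^\infty\frac{v(u)-v(u_0)}{u^{3/2}}\,du=2\int_{u_0}^\infty\frac{v'(u)}{u^{1/2}}\,du\le4\int_{u_0}^\infty\frac{q(u)}{u^{3/2}}\,du .
\]
In particular, $q$ is unbounded, and $u_n=\inf\{u\ge u_0:q(u)\ge n\}$ is finite for $n\ge1$. The function $u^n/W(u)$ is nonincreasing on $[u_n,\infty)$. As $W\ge1$, it follows that $u^n\le u_n^nW(u)$ for all $u\ge0$. Hence $s_n=\sum_ll^na_l\le Cu_n^n$, and $s_n^{-1/(2n)}\ge c\,u_n^{-1/2}$. Finally,
\[
\sum_{n\ge1}u_n^{-1/2}=\frac12\int_{u_0}^\infty\frac{\#\{n\ge1:u_n\le u\}}{u^{3/2}}\,du\ge\frac12\int_{u_0}^\infty\frac{\lfloor q(u)\rfloor}{u^{3/2}}\,du=\infty .\qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:main}
Let $\kappa$ be a bounded pdf of a distribution $\mu\in\ID$, and let $\omega$ be a gauge with $I(\omega)=\infty$. Then every $P\in\D_\omega(\kappa)$ is $\kappa$-determinate. That is, if $Q\in\Mp$ and $m_Q=m_P$ a.e., then $Q=P$.
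\end{Theorem}

\begin{proof}
Fix $j$. Since $\mu_{j,l}\le\mu$, each $\mu_{j,l}$ has a density $\kappa_l$, and $\kappa_0\le\|\kappa\|_\infty$. Also $\kappa_l=\kappa_0*\nu_j^{*l}/l!$. Hence, for a.e.\ $x$,
\[
\sum_l\kappa_l(x)=\kappa(x),\qquad\kappa_l(x)\le\|\kappa\|_\infty\frac{\lambda_j^l}{l!}\quad(l\ge0).
\]
We claim that at every such $x$, with $C$ independent of $x$,
\begin{equation}\label{eq:pointwise}
\sum_lW(l)\,\kappa_l(x)\le C\,\Phi_\omega(\kappa(x)).
\end{equation}
This is clear if $\kappa(x)=0$. Otherwise, put $L=\log^+(1/\kappa(x))$. The terms with $\frac14l\log^+l\le L$ add up to at most $e^{\omega(L)}\kappa(x)=\Phi_\omega(\kappa(x))$. For each remaining term we have $1\le e^{-L}l^{l/4}$. By (\ref{eq:W}), these terms add up to at most
\[
Ce^{-L}\sum_l\frac{l^{l/2}\lambda_j^l}{l!}\le Ce^{-L}\le C\kappa(x),
\]
where the series converges because $l!\ge(l/e)^l$. This proves (\ref{eq:pointwise}).

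Since $P\in\D_\omega(\kappa)$, the measure $\sum_lW(l)\,\mu_{j,l}*P$ has an a.e.\ finite density. Cover $\R^d$ by countably many Borel sets on which this measure is finite. By Lemma \ref{lem:weight}, these sets satisfy the hypothesis of Proposition \ref{prop:reduction}.
\end{proof}

The characteristic property in \citet[Theorem 3.3]{NF2016} is the case in which $\kappa$ is symmetric and continuous and $P,Q$ are probability measures.

\begin{Example}[admissible gauges]
The gauge $\omega(s)=\varepsilon s$, $0<\varepsilon<1$, shows that $P$ is determinate if $\kappa^{1-\varepsilon}*P<\infty$ a.e. The gauge $\omega(s)=\sqrt s$ gives the weaker sufficient condition stated in the abstract. A gauge equal to $\sqrt s/(\log s)^\beta$ for large $s$ has $I(\omega)=\infty$ if and only if $\beta\le3/2$.
\end{Example}

\subsection{Growth Criterion}\label{sec:growth}

For $\mu\in\ID$, let $R=\sup\{|y|:y\in\operatorname{supp}\nu\}\in[0,\infty]$, with $R=0$ if $\nu=0$. We measure the growth of a kernel mean by
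\[
\tau_\mu(P):=\liminf_{r\to\infty}\frac{\log^+(\mu*P)(B_r)}{r\log r}\in[0,\infty].
\]

\begin{Theorem}\label{thm:growth}
Let $\mu\in\ID$ and $P\in\Mp$. If $\tau_\mu(P)=0$ or $\tau_\mu(P)<2/R$, then $P$ is $\mu$-determinate.
\end{Theorem}

\begin{proof}
Put $V(r)=(\mu*P)(B_r)$, which is finite for all $r$ because $\tau_\mu(P)<\infty$. Fix $j\ge2$ and $\rho\in\mathbb N$. By Proposition \ref{prop:reduction}, it suffices to show that $a_l=(\mu_{j,l}*P)(B_\rho)$ is a Carleman sequence. This is trivial if $a_l=0$ for all $l\ge1$, so assume otherwise. Then $\nu_j\ne0$, and $\nu_j$ is supported in $B_{R_j}$, where $R_j=\min(j,R)\in(0,\infty)$.

Using $l^n\le(2n)^n+2^n(l)_n$ and (\ref{eq:mecke}), we obtain
\[
s_n=\sum_ll^na_l\le(2n)^nV(\rho)+(2\lambda_j)^n\,V(\rho+nR_j)<\infty .
\]
Choose $b>\tau_\mu(P)$ with $bR_j<2$. There are arbitrarily large $r$ with $V(r)\le r^{br}$. For such an $r$, take $n=\lfloor(r-\rho)/R_j\rfloor$. Since $br\log r\sim bR_j\,n\log n$, we have $V(\rho+nR_j)\le V(r)\le n^{2n}$ when $r$ is large. Hence $s_n\le C^nn^{2n}$ for infinitely many $n$.

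The sequence $x_n=(s_n/s_0)^{-1/(2n)}$ is nonincreasing by H\"older's inequality, and $x_n\ge c/n$ infinitely often. A summable nonincreasing sequence satisfies $nx_n\to0$. Therefore $\sum_nx_n=\infty$, and $\sum_ns_n^{-1/(2n)}=\infty$.
\end{proof}

In particular, let $P$ have a density bounded by an even, locally bounded, submultiplicative weight that is $\mu$-integrable. Then $\mu*P$ grows at most exponentially, and $\tau_\mu(P)=0$. For infinitely divisible laws, Theorem \ref{thm:growth} thus contains the injectivity given by the theorems of Wiener and Beurling, and the weight need not be subexponential.

The next example, of the type given by \citet{Mattner1993}, shows that infinite divisibility cannot be replaced by positivity of the Fourier transform.

\begin{Example}\label{ex:mixture}
Let $\kappa$ be the pdf of $\mu=\frac12N_1(0,2)+\frac12N_1(0,4)$. Its Fourier transform $\frac12(e^{-\zeta^2}+e^{-2\zeta^2})$ is positive on $\R$, so $\kappa$ is characteristic. The transform vanishes at $\zeta_0=\sqrt{\ii\pi}$. Thus $f(x)=\operatorname{Re}e^{\ii\zeta_0x}$ satisfies $\kappa*f=0$, and $P=f_+\,dx$ is not determinate. Yet $f$ grows at most exponentially, so $\tau_\mu(P)=0$ and $\sqrt\kappa*P<\infty$ everywhere.
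\end{Example}

\section{Indeterminate Measures and Optimality of the Criteria}\label{sec:sharp}

In this section, we show that a single CID kernel attains the thresholds of both Theorem \ref{thm:main} and Theorem \ref{thm:growth}.

Let $\varpi$ be the law on $\Z$ of the difference of two independent Poisson variables with mean $1$. It is symmetric, and
\begin{equation}\label{eq:skellam}
\sum_{m\in\Z}\varpi(m)z^m=e^{z+1/z-2}\quad(z>0),\qquad\varpi(m)\ge\frac{e^{-2}}{|m|!}.
\end{equation}
Let $\phi$ be the standard Gaussian pdf on $\R^d$, let $e_1$ be the first unit vector, and put
\[
\kappa^\circ(x):=\sum_{m\in\Z}\varpi(m)\,\phi(x-me_1).
\]
This is the pdf of the distribution $\mu^\circ$ with generating triplet $(I_d,\delta_{e_1}+\delta_{-e_1},0)$. It defines a smooth CID kernel with $R=1$. We first construct the counterexample on the lattice, using Krein's method for indeterminate moment problems (Appendix \ref{app:krein}).

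\begin{Lemma}\label{lem:lattice}
Let $\omega$ be a gauge with $I(\omega)<\infty$, and put $v(u)=\omega(u\log^+u)$. There are distinct sequences $p_+,p_-:\Z\to[0,\infty)$ with the following properties:
\begin{enumerate}
\item $p_\pm(n)\le|n|^{|n|}$ for all large $|n|$.
\item $\varpi*p_+=\varpi*p_-$.
\item For every $b>2$, there is a constant $C_b$ such that
\[
\sum_{n\in\Z}\varpi(l-n)\,e^{v(|n|)}\,p_\pm(n)\le C_b\,(1+|l|)^{b|l|},\qquad l\in\Z .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
By (\ref{eq:subst}), $\int_1^\infty v(u)u^{-3/2}du<\infty$. As $v$ is nondecreasing, $v(u)=o(\sqrt u)$, and in particular $v(2u)\le C+u$.

For $t\in\R$, let $z=z(t)>0$ solve $\sqrt z-1/\sqrt z=t$, and put $w=z+1/z=t^2+2$. Then $z(-t)=1/z(t)$ and $z^n\le w^{|n|}$ for $n\in\Z$. The even part of $z^n$ is $c_n(t)=(z^n+z^{-n})/2$. It is a polynomial of degree $|n|$ in $w$, hence an even polynomial of degree exactly $2|n|$ in $t$. Set
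\[
U(t)=v(14w)+\frac{\sqrt w}{(\log w)^2}.
\]
Then $\int U(t)(1+t^2)^{-1}dt<\infty$, and $e^{-U}$ decays faster than any power of $t$. By Lemma \ref{lem:krein}, there is a real even function $h$, not a.e.\ zero, that is orthogonal to all polynomials and satisfies $|h|\le e^{-U}$. With $h_\pm$ its positive and negative parts, define
\[
p_\pm(n)=\int_\R z^ne^{-t^2}h_\pm(t)\,dt=\int_\R c_n(t)\,e^{-t^2}h_\pm(t)\,dt .
\]
If $p_+=p_-$, then the even function $e^{-t^2}h$ is orthogonal to all polynomials. Its Fourier transform is entire and has zero Taylor series, which forces $h=0$ a.e. So $p_+\ne p_-$.

1. We have $z^ne^{-t^2}\le e^2w^{|n|}e^{-w}\le e^2(|n|/e)^{|n|}$, and $h$ is integrable.

2. By (\ref{eq:skellam}), $\sum_m\varpi(m)z^{-m}=e^{t^2}$. Therefore $(\varpi*p_\pm)(l)=\int z^lh_\pm\,dt=\int c_lh_\pm\,dt$. These two integrals are finite, and they are equal because $\int c_lh\,dt=0$.

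3. Comparing generating functions shows that $m\mapsto e^{-t^2}\varpi(m)z^{-m}$ is the law of $N_1-N_2$, where $N_1,N_2$ are independent Poisson variables with means $1/z$ and $z$. The sum $N=N_1+N_2$ is Poisson with mean $w$, and $|N_1-N_2|\le N$. Since $v(|l-m|)\le v(2|l|)+v(2|m|)$, the sum to be estimated is at most
\[
e^{v(2|l|)}\int_\R z^l\;\E\big[e^{v(2N)}\big]\,|h(t)|\,dt .
\]
On the event $N>7w$, we have $e^{v(2N)}\le Ce^N\le Ce^{2N-7w}$. Also, $\E e^{2N}=e^{(e^2-1)w}\le e^{7w}$. Hence $\E e^{v(2N)}\le e^{v(14w)}+C\le Ce^{v(14w)}$, and the sum is at most
\[
Ce^{|l|}\int_\R w^{|l|}\exp\Big(-\frac{\sqrt w}{(\log w)^2}\Big)dt .
\]
Fix $a\in(2,b)$. The exponential under the integral is at most $C\exp(-2w^{1/a})$, and $w^{|l|}\exp(-w^{1/a})\le(a|l|)^{a|l|}$. We obtain the bound $Ce^{|l|}(a|l|)^{a|l|}\le C_b(1+|l|)^{b|l|}$.
\end{proof}

\begin{Theorem}\label{thm:sharp}
Let $d\ge1$, and let $\omega$ be a gauge with $I(\omega)<\infty$. There are distinct measures $P_+,P_-\in\D_\omega(\kappa^\circ)$ such that
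\[
m_{P_+}(x)=m_{P_-}(x)<\infty\quad\text{for every }x\in\R^d,\qquad\tau_{\mu^\circ}(P_\pm)=2 .
\]
\end{Theorem}

\begin{proof}
Let $P_\pm=\sum_np_\pm(n)\delta_{ne_1}$, with $p_\pm$ and $v$ as in Lemma \ref{lem:lattice}. Then $m_{P_\pm}(x)=\sum_l\phi(x-le_1)(\varpi*p_\pm)(l)$, so the kernel means agree. By property 3, for every $x$ and every $b>2$,
\begin{equation}\label{eq:sharpbound}
m_{P_\pm}(x)\le\sum_n\kappa^\circ(x-ne_1)\,e^{v(|n|)}p_\pm(n)\le C_b\sum_l\phi(x-le_1)(1+|l|)^{b|l|}<\infty .
\end{equation}
For fixed $x$ and large $|n|$, (\ref{eq:skellam}) gives $\kappa^\circ(x-ne_1)\ge\phi(x)e^{-2}/|n|!\ge|n|^{-|n|}$. For these $n$,
\[
\Phi_\omega(\kappa^\circ(x-ne_1))\le\kappa^\circ(x-ne_1)\,e^{v(|n|)} .
\]
Together with (\ref{eq:sharpbound}), this shows that $P_\pm\in\D_\omega(\kappa^\circ)$.

The function $F(u)=u\log(1+u)$ is increasing and convex on $[0,\infty)$, so
\[
F(r+u)\le\tfrac12F(2r)+\tfrac12F(2u)\le F(r)+F(u)+r+u .
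\]
For $|x|\le r$, we have $|l|\le r+u$ with $u=|l-x_1|$, and $\phi(x-le_1)\le e^{-u^2/2}$. Thus (\ref{eq:sharpbound}) gives $m_{P_\pm}(x)\le Ce^{b(F(r)+r)}$ on $B_r$, with $C$ independent of $r$. Hence $\tau_{\mu^\circ}(P_\pm)\le b$ for every $b>2$. A value below $2$ is excluded by Theorem \ref{thm:growth}.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:sharp} prove the equivalence of (i) and (ii) in the Introduction. Dilating the example by any $R\in(0,\infty)$ gives a CID kernel with jumps of length $R$ and an indeterminate measure with $\tau=2/R$. So the strict inequality in Theorem \ref{thm:growth} cannot be relaxed, and no positive bound on $\tau$ works for all CID kernels at once.

\section{Completely Characteristic Kernels}\label{sec:complete}

By Theorem \ref{thm:sharp}, a CID kernel need not be completely characteristic. In this section, we give conditions under which it is (Section \ref{sec:suff}) and check them for the standard parametric classes (Section \ref{sec:classes}).

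\subsection{Sufficient Conditions}\label{sec:suff}

Let $S_{d-1}$ be the unit sphere of $\R^d$.

\begin{Proposition}\label{prop:complete}
Let $\kappa$ be a CID kernel with L\'evy measure $\nu$. Each of the following conditions implies that $\kappa$ is completely characteristic:
\begin{enumerate}
\item $\nu=0$.
\item $\kappa(x+y)\le C\kappa(x)$ for all $x\in\R^d$ and $|y|\le1$.
\item There are $a>0$ and a finite measure $\Gamma$ on $S_{d-1}$, whose support spans $\R^d$, such that
\begin{equation}\label{eq:minor}
\nu(E)\ge\int_{S_{d-1}}\int_\R1_E(r\theta)\,e^{-a|r|}\,dr\,\Gamma(d\theta)\quad\text{for all Borel sets }E .
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $\mu$ be the distribution with pdf $\kappa$, and let $P\in\D(\kappa)$.

1. This is Lemma \ref{lem:gauss}.

2. Choose $x_0$ with $m_P(x_0)<\infty$. Iterating the hypothesis gives $m_P(x)\le C^{1+|x-x_0|}m_P(x_0)$. Thus $\tau_\mu(P)=0$, and Theorem \ref{thm:growth} applies.

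3. Choose disjoint compact neighborhoods $U_1,\dots,U_d\subset S_{d-1}$ of $d$ linearly independent points of $\operatorname{supp}\Gamma$. Take them so small that the matrices $\Theta=(\theta_1,\dots,\theta_d)$, $\theta_i\in U_i$, have uniformly bounded inverses. Let $\eta_i$ be the right-hand side of (\ref{eq:minor}) with $\Gamma$ restricted to $U_i$. The $\eta_i$ are finite and nonzero, and $\eta_1*\cdots*\eta_d$ has the density
\[
\varrho(x)=\int_{U_1\times\cdots\times U_d}|\det\Theta|^{-1}e^{-a\|\Theta^{-1}x\|_1}\,\Gamma(d\theta_1)\cdots\Gamma(d\theta_d).
\]
For some $L>0$, it satisfies
\begin{equation}\label{eq:loglip}
\varrho(x+y)\le e^{L|y|}\varrho(x),\qquad x,y\in\R^d .
\end{equation}
Put $\xi_i=\sum_{l\ge1}\eta_i^{*l}/l!$. Since $\sum_i\eta_i\le\nu$, there is a finite nonnegative measure $\mu_\emptyset$ with
\[
\mu=\mu_\emptyset*(\delta_0+\xi_1)*\cdots*(\delta_0+\xi_d)=\sum_{S\subset\{1,\dots,d\}}\mu_S,
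\]
where $\mu_S$ is the convolution of $\mu_\emptyset$ with the $\xi_i$, $i\in S$.

The term $\mu'=\mu_{\{1,\dots,d\}}$ has $\eta_1*\cdots*\eta_d$ as a convolution factor. Hence $\mu'*P$ has a density satisfying (\ref{eq:loglip}). This density is finite somewhere because $\mu'*P\le\mu*P$ is $\sigma$-finite, and so $(\mu'*P)(B_r)\le Ce^{(L+1)r}$. For each $S$, we have $\mu'=\chi_S*\mu_S$ with a nonzero finite measure $\chi_S$. Choose $r_0$ with $\chi_S(B_{r_0})>0$ for all $S$. Then
\[
\chi_S(B_{r_0})\,(\mu_S*P)(B_r)\le(\mu'*P)(B_{r+r_0}).
\]
Summing over $S$ gives $(\mu*P)(B_r)\le Ce^{(L+1)r}$. Again $\tau_\mu(P)=0$, and Theorem \ref{thm:growth} applies.
\end{proof}

Condition 3 requires no estimate of the pdf, and it is preserved under convolution with any other CID kernel.

\subsection{Stable and Generalized Hyperbolic Kernels}\label{sec:classes}

The following examples overlap with the classical completeness results cited in the Introduction, notably the theorem of \citet{Mattner1992} on symmetric stable laws.

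\begin{Example}[stable and tempered stable kernels]
Let $0<\alpha<2$, and let $\kappa$ be a CID kernel with $A=0$ and
\[
\nu(E)=\int_{S_{d-1}}\int_0^\infty1_E(r\theta)\,\frac{q(r,\theta)}{r^{1+\alpha}}\,dr\,\Gamma_0(d\theta),
\]
where $\Gamma_0$ is finite and each $q(\cdot,\theta)$ is positive and completely monotone. This covers the $\alpha$-stable kernels with arbitrary spectral measure ($q=1$) and the tempered stable kernels in the sense of \citet{Rosinski2007}. The support of $\Gamma_0$ spans $\R^d$, since the law has a pdf. By Bernstein's theorem, the sets $\{\theta:q(r,\theta)\ge e^{-nr}/n\text{ for all }r>0\}$ increase to $S_{d-1}$ as $n\to\infty$. For large $n$, the restriction of $\Gamma_0$ to this set still has a spanning support. Since $r^{-1-\alpha}\ge ce^{-r}$ and $\nu$ is symmetric, (\ref{eq:minor}) holds with $a=n+1$ and a multiple of that restriction. All these kernels are completely characteristic.
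\end{Example}

\begin{Example}[GH kernels]
Put $\rho=(\delta^2+x^\top\Delta^{-1}x)^{1/2}$, where $\Delta$ is a p.d.\ matrix. A symmetric GH pdf is proportional to $\rho^{\lambda-d/2}K_{\lambda-d/2}(\alpha\rho)$, where $K$ is the modified Bessel function, or to a power of $\rho$ in the limiting case $\alpha=0$ \citep[Appendix B]{NF2016}. When bounded, it is positive and continuous, and it is asymptotic to $c\rho^be^{-\alpha\rho}$ at infinity for some $b\in\R$. As $\rho$ is Lipschitz in $x$, condition 2 holds. Thus the Laplace, Mat\'ern, normal inverse Gaussian, Cauchy, and Student's $t$ kernels are completely characteristic.
\end{Example}

\section{Connection to Statistics and Machine Learning}\label{sec:stat}

Identification in nonparametric instrumental regression rests on completeness: a function whose conditional expectations vanish must itself vanish \citep{Newey2003,DHaultfoeuille2011}. With additive noise $X$, this asks whether $\E f(x+X)=0$ for all $x$ forces $f=0$. \citet{Vollmer2026} use infinitely divisible noise and CID kernels in a related identification problem, through the absence of Fourier zeros. Proposition \ref{prop:reduction} gives the exact integrability of $f$ under which the answer is positive for all infinitely divisible noise. For a gauge $\omega$, let
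\[
\Psi_\omega(u):=u\,e^{\omega(\log^+u)},\qquad u\ge0 .
\]

\begin{Theorem}\label{thm:orlicz}
Let $\omega$ be a gauge. For a random vector $X$ and a Borel function $f:\R^d\to\R$, consider the conditions
\begin{equation}\label{eq:complete}
\E\,\Psi_\omega(|f(x+X)|)<\infty,\qquad\E f(x+X)=0 .
\end{equation}
\begin{enumerate}
\item If $I(\omega)=\infty$, $X$ is infinitely divisible, and (\ref{eq:complete}) holds for a.e.\ $x$, then $f=0$ a.e.
\item If $I(\omega)<\infty$ and $X\sim\mu^\circ$, then some $f$ that is not a.e.\ zero satisfies (\ref{eq:complete}) for every $x$.
\end{enumerate}
\end{Theorem}

\begin{proof}
1. Let $\mu$ be the law of $-X$, and put $P=f_+\,dx$ and $Q=f_-\,dx$. Then $\mu*P=\mu*Q$. Distinguishing $u\ge l^{l/4}$ from $u<l^{l/4}$ and using (\ref{eq:W}), we find $uW(l)\le\Psi_\omega(u)+Cl^{l/2}$. For each $j$, the density of $\sum_lW(l)\,\mu_{j,l}*P$ is therefore
\[
\sum_lW(l)\int f_+(x-y)\,\mu_{j,l}(dy)\le\E\,\Psi_\omega(|f(x+X)|)+C\sum_l\frac{l^{l/2}\lambda_j^l}{l!},
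\]
which is finite a.e. By Lemma \ref{lem:weight} and Proposition \ref{prop:reduction}, $P=Q$.

2. Take $p=p_+-p_-$ from Lemma \ref{lem:lattice}, and let $f(y)=p(\lfloor y_1\rfloor)$. By property 1,
\[
\Psi_\omega(|p(n)|)\le Ce^{v(|n|)}\big(p_+(n)+p_-(n)\big),\qquad n\in\Z,
\]
where $C$ absorbs finitely many exceptional $n$. Write $X=G+Ye_1$, with $G\sim N_d(0,I_d)$ and $Y\sim\varpi$ independent, and put $l=\lfloor x_1+G_1\rfloor$. Then $f(x+X)=p(l+Y)$. By property 3, the conditional expectation of $\Psi_\omega(|f(x+X)|)$ given $G$ is at most $C(1+|l|)^{3|l|}$, which is integrable. By property 2, $\E[f(x+X)\mid G]=0$.
\end{proof}

The gauges $\omega(s)=(p-1)s$, $1<p\le2$, show that the location family of every infinitely divisible pdf is $L^p$-complete for all $p>1$. The gauge $\omega=0$ shows that this is false for $p=1$. The case $p=2$ is also accessible through the chaos expansion mentioned in the Introduction.

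Our results can also be read as backward uniqueness for the heat equation of a L\'evy operator, since $\mu*P$ is the solution at time $1$ with initial measure $P$. The forward question, whether $P$ determines the nonnegative solution, is studied by \citet{Gonzalvez2025}.

\section{Conclusion}

We have extended the characteristic property of CID kernels from probability measures to measures of infinite mass. The extension is governed by two sharp thresholds: divergence of $I(\omega)$ for the integrability of the measure, and the constant $2/R$ for the growth of its kernel mean. For stable, tempered stable, and GH kernels, no restriction is needed beyond the existence of the kernel mean. The thresholds are optimal for the class of CID kernels as a whole, but not for each kernel in it. We do not know a necessary and sufficient condition on the generating triplet for an individual CID kernel to be completely characteristic.

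\appendix

\section{Functions with Vanishing Moments}\label{app:krein}

We recall the construction behind Krein's indeterminacy criterion \citep[Chapter 4]{Schmudgen2017}. It uses three facts about the upper half-plane \citep[Chapter II]{Garnett2007}. If $\int|\log g(t)|(1+t^2)^{-1}dt<\infty$, there is an outer function with boundary modulus $g$. An outer function with integrable boundary modulus belongs to the Hardy space $H^1$. The boundary values of a function in $H^1$ have integral zero.

\begin{Lemma}\label{lem:krein}
Let $U:\R\to[0,\infty)$ be even and measurable. Suppose that $\int U(t)(1+t^2)^{-1}dt<\infty$ and that $\int|t|^ne^{-U(t)}dt<\infty$ for all $n\ge0$. Then there is a real even function $h$, not a.e.\ zero, such that $|h|\le e^{-U}$ and $\int t^nh(t)\,dt=0$ for all $n\ge0$.
\end{Lemma}

\begin{proof}
Let $O$ be an outer function with boundary modulus $g(t)=e^{-U(t)}/(1+|t|)$. For each $n\ge0$, the function $(\zeta+\ii)^nO(\zeta)$ is outer and has integrable boundary modulus. Hence $\int(t+\ii)^nO(t)\,dt=0$, and all moments of $O$ vanish. The even and odd parts of $\operatorname{Re}O$ and $\operatorname{Im}O$ also have vanishing moments, and they are bounded by $g$ in absolute value. At least one of these four functions is nonzero. Take it as $h$ if it is even, and multiply it by $t$ if it is odd.
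\end{proof}

\end{document}
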